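# RMAR1-S: A Riemannian multilevel adaptive regularization method with mesh-independent complexity for fixed-rank problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porcelli, Riccietti and Sutti proved an $O(\varepsilon^{-2})$ iteration bound for the Riemannian multilevel method RMAR1. For fixed-rank matrices, they verify its hypotheses by assuming that the iterates stay away from rank deficiency and that the steps are short. The bound does not count coarse iterations, and in the energy norm of an elliptic problem it degrades with the mesh. We remove these limitations by rebuilding the coarse manifold at each iterate. The resulting iteration bound involves only a Lipschitz constant of the ambient gradient, the initial gap and the initial regularization parameter. For the Lyapunov and Allen–Cahn problems on an $n\times n$ grid, the method reduces the energy norm of the Riemannian gradient to $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, uniformly in the mesh, the rank and the smallest singular value. For fixed rank the total cost is $O(n\varepsilon^{-2})$ operations, coarse work included.

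## 1 Introduction

Solutions of discretized elliptic problems are often well approximated by matrices of low rank. This leads to the problem

$$\min_{X\in\mathcal M_r} f(X),\qquad \mathcal M_r=\{X\in\mathbb R^{n\times n}:\operatorname{rank}X=r\}.$$

Multilevel methods aim to solve it in a number of iterations that does not grow when the grid is refined.

The main theorem of Porcelli, Riccietti and Sutti [1, §4.2] states that RMAR1 finds a point with Riemannian gradient norm at most $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. It requires Lipschitz pullback gradients and a bounded differential of the retraction. On $\mathcal M_r$, these are derived in [1, §5.2] from three conditions:

1. the iterates are bounded and the ambient gradient is locally Lipschitz;
2. $\sigma_r(X_k)\ge\sigma_{\min}>0$ on the fine and the coarse level;
3. every step is shorter than a fixed fraction of $\sigma_r(X_k)$.

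The algorithm enforces neither of the last two, and the constant blows up as $\sigma_{\min}\to0$. Moreover, the gradient is measured in the Frobenius metric. On a grid of width $h$, accuracy $\varepsilon$ in the energy norm is guaranteed by Frobenius accuracy of order $h\varepsilon$, so the bound becomes $O(h^{-2}\varepsilon^{-2})$. Mesh independence is observed in [1], but not proved.

In this work we strengthen the theorem on $\mathcal M_r$, for a variant of the method that we call RMAR1-S (S for "split"). We make no claim about other manifolds or about the unmodified algorithm.

Among related multilevel methods, [2] has no convergence analysis, [3] proves asymptotic convergence, and [4] is the Euclidean precursor of [1]. In the Frobenius metric, the retraction-free steps of Schneider and Uschmajew [5] already give a decrease independent of $\sigma_r$. Their argument extends to metrics given by one Kronecker product, but the energy metric is a sum of two. Riemannian preconditioners for that case are developed in [6, 7, 8], without a global bound uniform in $h$ and $\sigma_r$. Projected gradient descent in the energy metric would require a weighted low-rank approximation at every step, a problem that is NP-hard for general weights [9]. Bachmayr and Dahmen [10] obtain complexity bounds in Sobolev norms for linear problems, but let the rank grow. We know of no earlier bound of the kind proved here.

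Our contributions are the following.

- We prove an explicit $O(\varepsilon^{-2})$ bound for every level-weighted metric, under the first condition alone (Theorem 5, the main result). It does not depend on $n$, $r$, $\sigma_r$, the weights or the number of levels.
- We give a finite coarse solver and bound its cost (Theorem 8).
- For the Lyapunov and Allen–Cahn problems of [1], we obtain a mesh-independent iteration count and work linear in $n$, with no assumption on the iterates (Theorem 9).
- We show that the one-step decrease inequality behind the proof in [1] has no mesh-independent version, whatever the step. We also show that exact alternating minimization can need $\Omega(h^{-1/2})$ steps (Propositions 10 and 11).

Several ingredients are borrowed. The adaptive framework comes from [1, 4], and the first step of the coarse solver from [5]. Enriching bases by gradient information appears in [11, 12]. Bounding the gradient at the trial point by the step length follows [13]. Majorizing weights by simpler ones is used in [14], and Lemma 7 uses the classical decomposition of two projections [15].

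### 1.1 Outline of the paper

Section 2 introduces the metrics and a splitting of the tangent space. Section 3 describes the method and Section 4 bounds its iterations. Section 5 treats the coarse problem and Section 6 the elliptic problems. Section 7 concludes, and Appendix A contains the two negative results.

## 2 Preliminaries on level-weighted metrics

Partition $\{1,\dots,n\}$ into $J$ *levels*, and let $\Pi_\ell$ be the coordinate projector onto level $\ell$. Given weights $w_{\ell\ell'}>0$, define

$$\langle Y,Z\rangle=\sum_{\ell,\ell'=1}^J w_{\ell\ell'}\,\langle \Pi_\ell Y\Pi_{\ell'},\Pi_\ell Z\Pi_{\ell'}\rangle_{\rm F},\tag{1}$$

with norm $\|\cdot\|$. The choice $J=1$, $w_{11}=1$ is the Frobenius metric. In a wavelet basis, the energy metric is uniformly equivalent to one of the form (1); see Section 6.

Let $f\in C^1(\mathbb R^{n\times n})$. We write $G(X)$ for its Frobenius gradient and $\nabla f(X)$ for its gradient with respect to (1). The projector onto a matrix space $\mathcal T$, orthogonal for (1), is $\mathrm P_{\mathcal T}$. Orthogonality in $\mathbb R^n$ is always Euclidean. For subspaces $U,V\subseteq\mathbb R^n$, the space $U\otimes V$ consists of the matrices with columns in $U$ and rows in $V$.

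A *frame* of a matrix $X$ of rank at most $r$ is a pair $(U,V)$ of $r$-dimensional subspaces with $X\in U\otimes V$. If $X\in\mathcal M_r$, the frame is unique, and

$$\mathrm T_X\mathcal M_r=\mathbb R^n\otimes V+U\otimes\mathbb R^n,\qquad \operatorname{grad}f(X)=\mathrm P_{\mathrm T_X\mathcal M_r}\nabla f(X).$$

Moving within either summand keeps the rank at most $r$. Put

$$\chi(X)^2=\|\mathrm P_{\mathbb R^n\otimes V}\nabla f(X)\|^2+\|\mathrm P_{U\otimes\mathbb R^n}\nabla f(X)\|^2.\tag{2}$$

Then $\chi(X)=0$ exactly when $\operatorname{grad}f(X)=0$. However, $\chi(X)$ can be much smaller than $\|\operatorname{grad}f(X)\|$, because the two summands may meet at a small angle. The next lemma confines this defect to a small subspace.

Call $\mathcal U\subseteq\mathbb R^n$ *graded* if $\Pi_\ell\mathcal U\subseteq\mathcal U$ for all $\ell$. Then $\mathcal U^\perp$ is graded too.

**Lemma 1 (Tangent splitting).**

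(a) *Let $\mathcal U,\mathcal U',\mathcal V,\mathcal V'$ be graded, with $\mathcal U\perp\mathcal U'$ or $\mathcal V\perp\mathcal V'$. Then $\mathcal U\otimes\mathcal V$ and $\mathcal U'\otimes\mathcal V'$ are orthogonal for (1).*

(b) *Let $X\in\mathcal M_r$ have frame $(U,V)$, and let $\mathcal U\supseteq U$ and $\mathcal V\supseteq V$ be graded. With $\mathcal T=\mathcal U\otimes V+U\otimes\mathcal V$, the sum*

$$\mathrm T_X\mathcal M_r=\mathcal T\oplus(\mathcal U^\perp\otimes V)\oplus(U\otimes\mathcal V^\perp)$$

*is orthogonal, and*

$$\|\operatorname{grad}f(X)\|^2\le\|\mathrm P_{\mathcal T}\nabla f(X)\|^2+\chi(X)^2.\tag{3}$$

*Proof.* (a) The two spaces are Frobenius-orthogonal and invariant under $Z\mapsto\Pi_\ell Z\Pi_{\ell'}$. Hence every term in (1) vanishes.

(b) The three spaces span the tangent space. They lie in $\mathcal U\otimes\mathcal V$, $\mathcal U^\perp\otimes\mathcal V$ and $\mathcal U\otimes\mathcal V^\perp$, so they are orthogonal by (a). The last two are contained in the spaces appearing in (2), which gives (3). ∎

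## 3 The RMAR1-S method

Each iteration builds a small coarse manifold through the current iterate and approximately minimizes a regularized first-order model on it. The coarse manifold lies inside $\mathcal M_r$, so no retraction is needed.

### 3.1 Step definition

Let $X_k\in\mathcal M_r$ have frame $(U_k,V_k)$, and let $G_k=G(X_k)$. Splitting the factors level by level gives the graded spaces

$$\mathcal U_k=\sum_\ell\Pi_\ell(U_k+G_kV_k),\qquad \mathcal V_k=\sum_\ell\Pi_\ell(V_k+G_k^\top U_k).\tag{4}$$

Their dimensions are at most $2rJ$. Set $\mathcal E_k=\mathcal U_k\otimes\mathcal V_k$. The *coarse manifold* is $\mathcal M_k^H=\mathcal M_r\cap\mathcal E_k$.

Choose orthonormal bases $Q_k,Q_k'$ of $\mathcal U_k,\mathcal V_k$ in which each vector is supported on one level. The prolongation $C\mapsto Q_kCQ_k'^\top$ preserves rank. It is an isometry when the small matrices $C$ carry the same level weights.

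Frames of matrices in $\mathcal E_k$ are always taken inside $(\mathcal U_k,\mathcal V_k)$. For such a frame, we write

$$\mathcal T_k(U,V)=\mathcal U_k\otimes V+U\otimes\mathcal V_k .$$

At a point of rank $r$, this is the tangent space of $\mathcal M_k^H$.

**Proposition 2 (Exact first-order coherence).** *The vector $\operatorname{grad}f(X_k)$ and the two projections defining $\chi(X_k)$ lie in $\mathcal E_k$.*

*Proof.* If $c\in\mathcal U_k^\perp$ and $v\in V_k$, then $\langle\nabla f(X_k),cv^\top\rangle=c^\top G_kv=0$ by (4). Thus $\nabla f(X_k)$ is orthogonal to $\mathcal U_k^\perp\otimes V_k$, and likewise to $U_k\otimes\mathcal V_k^\perp$. Now apply Lemma 1. ∎

Restriction therefore loses none of the Riemannian gradient, and a coarse step can be taken at every iteration. For $\lambda_k>0$, the model is

$$m_k(Y)=\langle\nabla f(X_k),Y-X_k\rangle+\tfrac{\lambda_k}{2}\|Y-X_k\|^2 .$$

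The trial point is any $Y_k\in\mathcal M_k^H$, with frame $(U,V)$, such that

$$m_k(Y_k)<-\frac{\chi(X_k)^2}{8\lambda_k}\tag{5}$$

and

$$m_k(Y_k)<-\frac{\varepsilon^2}{32\lambda_k}\qquad\text{or}\qquad\|\mathrm P_{\mathcal T_k(U,V)}\nabla m_k(Y_k)\|<\frac\varepsilon2 .\tag{6}$$

Theorem 8 computes such a point, without evaluating $f$, whenever $\operatorname{grad}f(X_k)\ne0$.

### 3.2 Step acceptance

Let $S_k=Y_k-X_k$. The predicted reduction is

$$\mathrm{pred}_k=-\langle\nabla f(X_k),S_k\rangle=-m_k(Y_k)+\tfrac{\lambda_k}2\|S_k\|^2 .$$

By (5),

$$\lambda_k\|S_k\|^2\le2\,\mathrm{pred}_k,\qquad \chi(X_k)^2\le8\lambda_k\,\mathrm{pred}_k.\tag{7}$$

The iteration is *successful* if

$$f(X_k)-f(Y_k)\ge\tfrac12\mathrm{pred}_k\quad\text{and}\quad\|\mathrm P_{\mathcal E_k}(\nabla f(Y_k)-\nabla f(X_k))\|\le\lambda_k\|S_k\|.\tag{8}$$

The second test replaces the lower bound $\lambda_{\min}$, whose inverse enters the complexity constant of [1].

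> **Algorithm 1 (RMAR1-S).** Input: $X_0\in\mathcal M_r$, $\lambda_0>0$, $\varepsilon>0$. For $k=0,1,\dots$:
>
> 1. Build the spaces (4). If $\|\operatorname{grad}f(X_k)\|\le\varepsilon$, return $X_k$.
> 2. Compute $Y_k\in\mathcal M_k^H$ satisfying (5) and (6).
> 3. If (8) holds, set $X_{k+1}=Y_k$ and $\lambda_{k+1}=\lambda_k/2$. Otherwise set $X_{k+1}=X_k$ and $\lambda_{k+1}=2\lambda_k$.

## 4 Theoretical analysis of RMAR1-S

**Assumption 1.** $f(X_k)\ge f_{\rm low}$ for all $k$.

**Assumption 2.** There is $L>0$ such that $\|\nabla f(Y)-\nabla f(X_k)\|\le L\|Y-X_k\|$ for all $k$ and all $Y\in\mathbb R^{n\times n}$ with $\|Y-X_k\|\le\|\nabla f(X_k)\|/L$.

Both hold if $f$ is bounded below and $\nabla f$ is $L$-Lipschitz. They also follow from the first condition in Section 1. Indeed, if $\|X_k\|\le R$ for all $k$, it suffices that $L$ bound both $\|\nabla f\|$ and its Lipschitz constant on the ball of radius $R+1$.

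### 4.1 Decrease of the objective

**Proposition 3 (Upper bound for $\lambda_k$).** *Under Assumption 2, $\lambda_k\le\lambda_{\max}:=\max\{\lambda_0,4L\}$ for all $k$.*

*Proof.* Suppose $\lambda_k\ge2L$. By (7), $\lambda_k\|S_k\|^2\le2\|\nabla f(X_k)\|\,\|S_k\|$, so $\|S_k\|\le\|\nabla f(X_k)\|/L$. Assumption 2 therefore applies on the segment from $X_k$ to $Y_k$. This gives the second test in (8). Integrating along the segment gives

$$f(X_k)-f(Y_k)\ge\mathrm{pred}_k-\tfrac L2\|S_k\|^2\ge\mathrm{pred}_k-\tfrac{\lambda_k}4\|S_k\|^2\ge\tfrac12\mathrm{pred}_k .$$

So the parameter is doubled only when $\lambda_k<2L$. ∎

A large gradient does not imply that one step can achieve a comparable decrease (Proposition 10). We therefore consider steps in pairs.

**Proposition 4 (Decrease over two steps).** *Let Assumption 2 hold, and let $k<k'$ be consecutive successful iterations. Then*

$$f(X_k)-f(X_{k'+1})\ge\frac{\varepsilon^2}{64\lambda_{\max}} .$$

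*Proof.* By (8), it suffices to show that $\mathrm{pred}_k+\mathrm{pred}_{k'}\ge\varepsilon^2/(32\lambda_{\max})$. This is immediate if the first alternative of (6) holds at iteration $k$.

Otherwise, let $(U,V)$ be the frame of $Y_k=X_{k'}$, and let $\mathcal T=\mathcal T_k(U,V)\subseteq\mathcal E_k$. We have

$$\nabla f(Y_k)=\nabla m_k(Y_k)-\lambda_kS_k+\big(\nabla f(Y_k)-\nabla f(X_k)\big).$$

Hence (6) and (8) give $\|\mathrm P_{\mathcal T}\nabla f(Y_k)\|\le\varepsilon/2+2\lambda_k\|S_k\|$.

The algorithm did not stop at $X_{k'}$. Apply (3) at this point, using the spaces $\mathcal U_k,\mathcal V_k$ of the earlier iteration. Together with (7), this yields

$$\varepsilon^2<\frac{\varepsilon^2}2+8\lambda_k^2\|S_k\|^2+\chi(X_{k'})^2\le\frac{\varepsilon^2}2+16\lambda_k\mathrm{pred}_k+8\lambda_{k'}\mathrm{pred}_{k'} .$$

Proposition 3 completes the proof. ∎

### 4.2 Worst-case complexity

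**Theorem 5 (Worst-case complexity).** *Let Assumptions 1 and 2 hold. For any $n$, $r$, levels and weights, Algorithm 1 returns $X\in\mathcal M_r$ with $f(X)\le f(X_0)$ and $\|\operatorname{grad}f(X)\|\le\varepsilon$ after at most*

$$256\,\lambda_{\max}\frac{f(X_0)-f_{\rm low}}{\varepsilon^2}+\log_2\frac{\lambda_{\max}}{\lambda_0}+2$$

*iterations, where $\lambda_{\max}=\max\{\lambda_0,4L\}$.*

*Proof.* Suppose $K$ iterations have been completed, $s$ of them successful. Group the successful ones into $\lfloor s/2\rfloor$ disjoint consecutive pairs. Since $f(X_k)$ is nonincreasing, Proposition 4 gives

$$s\le128\lambda_{\max}\big(f(X_0)-f_{\rm low}\big)\varepsilon^{-2}+1.\tag{9}$$

Also $\lambda_02^{K-2s}=\lambda_K\le\lambda_{\max}$, so $K\le2s+\log_2(\lambda_{\max}/\lambda_0)$. ∎

The case $J=1$, $r=n$ contains unconstrained minimization. There, first-order methods need $\Omega(L(f(X_0)-f_{\rm low})\varepsilon^{-2})$ evaluations in high dimension [16]. So for $\lambda_0\le4L$, the leading term is optimal up to a numerical factor among bounds uniform in $n$ and $r$.

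**Corollary 6 (Linear convergence).** *Suppose also that $\|\operatorname{grad}f\|^2\ge2\mu(f-f_{\rm low})$ at all iterates, for some $\mu>0$. Let $g_0=\|\operatorname{grad}f(X_0)\|>\varepsilon$. Run Algorithm 1 with tolerances $\varepsilon_j=2^{-j}g_0$ for $j=1,2,\dots$, carrying over the iterate and the parameter. Then accuracy $\varepsilon$ is reached within*

$$\Big(\frac{512\lambda_{\max}}\mu+2\Big)\Big\lceil\log_2\frac{g_0}\varepsilon\Big\rceil+\log_2\frac{\lambda_{\max}}{\lambda_0}$$

*iterations.*

*Proof.* Stage $j$ starts with $f-f_{\rm low}\le2\varepsilon_j^2/\mu$. By (9), it has at most $256\lambda_{\max}/\mu+1$ successes. The bound $K\le2s+\log_2(\lambda_{\max}/\lambda_0)$ holds for the whole run. ∎

## 5 Solving the coarse problem

We count exact arithmetic operations. As is customary, an SVD or symmetric eigendecomposition of order $d$ is charged $O(d^3)$.

Call positive weights $\bar w$ *two-group* if

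$$\bar w_{\ell\ell'}=b_\ell b_{\ell'}\,\omega_{\pi(\ell)\pi(\ell')}$$

for some $b_\ell>0$, some $\pi:\{1,\dots,J\}\to\{1,2\}$ and some positive $2\times2$ array $\omega$. Fix two-group weights with

$$w\le\bar w\le\kappa w.\tag{10}$$

Constant weights show that this is always possible for some $\kappa\ge1$. Let $|\cdot|$ be the norm (1) with weights $\bar w$.

For this norm a one-step decrease is available, although it may require a move off the tangent space.

**Lemma 7 (Two-group descent).** *Let $Y\in\mathcal E_k$ have rank at most $r$ and frame $(U,V)$. Let $\varphi$ be a linear functional on $\mathcal E_k$, let $\lambda>0$, and put*

$$\gamma=\max\{\varphi(Z):Z\in\mathcal T_k(U,V),\ |Z|\le1\}.$$

*In $O(r^3J^2)$ operations in coarse coordinates, one can compute $\gamma$ and a matrix $Y^+\in\mathcal E_k$ of rank at most $r$, together with a frame, such that*

$$\varphi(Y^+-Y)+\tfrac\lambda2|Y^+-Y|^2\le-\frac{\gamma^2}{12r^2\lambda}.$$

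*Proof.* Multiplying on both sides by $\sum_\ell\sqrt{b_\ell}\,\Pi_\ell$ preserves $\mathcal E_k$ and ranks. It maps frames to frames, and their spaces $\mathcal T_k$ accordingly. So we may assume $b_\ell=1$.

Let $\Omega_a=\sum_{\pi(\ell)=a}\Pi_\ell$ for $a=1,2$. Then $|\cdot|$ has the form (1) for the two levels $\Omega_1,\Omega_2$. In this proof, gradedness and orthogonality of matrices refer to that structure.

*Step 1: splitting.* Choose an orthonormal basis $u_1,\dots,u_r$ of $U$ that diagonalizes the form $u^\top\Omega_1u$. It also diagonalizes $u^\top\Omega_2u$. Hence the spaces

$$\mathcal P_i=\operatorname{span}\{\Omega_1u_i,\Omega_2u_i\}$$

are graded, mutually orthogonal and of dimension one or two. Let $\mathcal P_0$ be the orthogonal complement of their sum in $\mathcal U_k$. Define $v_j,\mathcal Q_j,\mathcal Q_0$ from $V$ in the same way. By Lemma 1(a), the sum

$$\mathcal T_k(U,V)=(\mathcal P_0\otimes V)\oplus(U\otimes\mathcal Q_0)\oplus\bigoplus_{i,j=1}^r\mathcal T_{ij},\qquad \mathcal T_{ij}=\mathcal P_i\otimes\mathbb Rv_j+\mathbb Ru_i\otimes\mathcal Q_j,$$

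is orthogonal.

Among the Riesz representers of $\varphi$ on these $r^2+2\le3r^2$ summands, let $R$ be the longest. Then $|R|^2\ge\gamma^2/(3r^2)$. For $Z=-R/(2\lambda)$,

$$\varphi(Z)+\lambda|Z|^2=-\frac{|R|^2}{4\lambda}\le-\frac{\gamma^2}{12r^2\lambda}.\tag{11}$$

If the chosen summand lies in $\mathcal U_k\otimes V$ or in $U\otimes\mathcal V_k$, take $Y^+=Y+Z$. Otherwise it is some $\mathcal T_{ij}$ with $\dim\mathcal P_i=\dim\mathcal Q_j=2$, and we continue.

*Step 2: the rank condition.* Take orthonormal bases $(u_i,u')$ of $\mathcal P_i$ and $(v_j,v')$ of $\mathcal Q_j$. Note that $u'\perp U$ and $v'\perp V$. Let $\Sigma$ be the $r\times r$ coordinate matrix of $Y$ in the bases of $U$ and $V$. Let $D\in\mathcal P_i\otimes\mathcal Q_j$ have the $2\times2$ coordinate matrix $d$. Then $Y+D$ has a coordinate matrix of order $r+1$, with determinant

$$\det\begin{pmatrix}\Sigma+d_{11}e_ie_j^\top&d_{12}e_i\\ d_{21}e_j^\top&d_{22}\end{pmatrix}=d_{22}\det\Sigma+\operatorname{cof}_{ij}(\Sigma)\det d.\tag{12}$$

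Thus $Y+D$ has rank at most $r$ exactly when (12) vanishes.

*Step 3: reflection.* Put $\hat Z=(\Omega_1-\Omega_2)Z$, so that $|\hat Z|=|Z|$. Consider the line

$$D(t)=Z+t\hat Z=\big((1+t)\Omega_1+(1-t)\Omega_2\big)Z .$$

The factor in parentheses acts on $\mathcal P_i$ with determinant $1-t^2$. The $(2,2)$ coordinate of $Z$ is zero, because $Z\in\mathcal T_{ij}$. So along this line, (12) has the form $\alpha t+\beta(1-t^2)$.

If $\beta=0$, take $Y^+=Y+Z$. Otherwise there are two real roots $t_-<0<t_+$, with $t_+t_-=-1$. The probability distribution on $\{t_-,t_+\}$ with mean zero has second moment $-t_+t_-=1$. Under it,

$$\mathbb E\big[\varphi(D(t))+\tfrac\lambda2|D(t)|^2\big]=\varphi(Z)+\lambda|Z|^2 .$$

By (11), the better of the two matrices $Y+D(t_\pm)$ has the required property.

*Cost.* The representers on the $\mathcal T_{ij}$ solve systems of order at most three. The space $\mathcal P_0\otimes V$ is the orthogonal sum of the spaces $\Omega_a\mathcal P_0\otimes\mathbb Rv_j$, on each of which $|\cdot|$ is a multiple of the Frobenius norm. The space $U\otimes\mathcal Q_0$ is treated likewise. The dominant cost is that of multiplying the matrix of $\varphi$, of order at most $2rJ$, by $O(r)$ vectors. ∎

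**Theorem 8 (Cost of an iteration).** *If $\operatorname{grad}f(X_k)\neq0$, a point $Y_k\in\mathcal M_k^H$ satisfying (5) and (6) exists. An iteration of Algorithm 1 can be carried out with:*

- *one new value of $f$;*
- *the products of $G_k$ and $G_k^\top$ with $r$ vectors each;*
- *the restrictions $Q_k^\top G\,Q_k'$ of the gradients at $X_k$ and $Y_k$;*
- *$O(nr^2+\kappa r^5J^2+r^6J^3)$ further operations.*

*Proof.* Let $D$ be the longer of the two projections defining $\chi(X_k)$, and start from $Y=X_k-D/\lambda_k$. This matrix has rank at most $r$, and it lies in $\mathcal E_k$ by Proposition 2. Moreover,

$$m_k(Y)=-\frac{\|D\|^2}{2\lambda_k}\le-\frac{\chi(X_k)^2}{4\lambda_k}.$$

Since $\chi(X_k)>0$, inequality (5) holds at $Y$ and after any further decrease of $m_k$.

Now apply Lemma 7 repeatedly, with $\lambda=\lambda_k$ and $\varphi=\langle\nabla m_k(Y),\cdot\rangle$. Stop when $m_k(Y)<-\varepsilon^2/(32\lambda_k)$ or $\gamma<\varepsilon/(2\sqrt\kappa)$. By (10),

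$$\|\mathrm P_{\mathcal T_k(U,V)}\nabla m_k(Y)\|\le\sqrt\kappa\,\gamma,$$

so (6) holds on exit. Because $\|\cdot\|\le|\cdot|$, each step before the exit lowers $m_k$ by at least $\varepsilon^2/(48\kappa r^2\lambda_k)$. Hence there are at most $\lceil2\kappa r^2\rceil$ steps.

If the final $Y$ has rank below $r$, write $Y=\sum_{i\le r}\sigma_iu_iv_i^\top$ with $\sigma_i\ge0$ and orthonormal bases of its frame. Add $\tau\sum_iu_iv_i^\top$ with $\tau>0$. The result has rank $r$ and the same frame. The inequalities (5) and (6) are strict, so they persist for small $\tau$. A valid $\tau$ is explicit, since $m_k$ is quadratic in $\tau$ and $\nabla m_k$ is affine.

Building $Q_k,Q_k'$, restricting $X_k$ and prolonging $Y_k$ in factored form cost $O(nr^2)$. By Proposition 2, $\operatorname{grad}f(X_k)$ and $D$ solve coarse least-squares problems with $O(r^2J)$ unknowns, at cost $O(r^6J^3)$. The second test in (8) uses only the restricted gradients. ∎

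## 6 Application to elliptic problems

### 6.1 Description of the problems

Let $h=2^{-J}$, $n=2^J-1$ and $A=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$. The discrete $H_0^1$ norm on the unit square is given by $\|Z\|_E^2=\langle AZ+ZA,Z\rangle_{\rm F}$. Consider

$$f_h(X)=\frac\nu2\|X\|_E^2+h^2\sum_{i,j}\Phi(X_{ij})-\langle B,X\rangle_{\rm F}.\tag{13}$$

Here $\nu>0$, and $\Phi$ is a polynomial of degree at most four that is bounded below. The matrix $B$ is given by factors with $p_0$ columns, and satisfies $\langle B,Z\rangle_{\rm F}\le c_B\|Z\|_E$ for all $Z$.

The Lyapunov problem of [1] has $\Phi=0$ and $p_0=5$. The Allen–Cahn problem has $\Phi(t)=t^4/4-t^2/2$ and $B=0$.

The eigenvalues $\mu_i=4\sin^2(i\pi h/2)$ of $A$ satisfy $4i^2h^2\le\mu_i\le\min\{4,\pi^2i^2h^2\}$. Therefore

$$8h^2\|Z\|_{\rm F}^2\le\|Z\|_E^2\le8\|Z\|_{\rm F}^2.\tag{14}$$

In particular, if $B/h^2$ samples a bounded source term, its sup norm is a valid $c_B$ on every mesh.

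The energy norm of the Riemannian gradient is

$$g_E(X)=\max\{\mathrm Df_h(X)[Z]:Z\in\mathrm T_X\mathcal M_r,\ \|Z\|_E\le1\}.$$

Let $g_{\rm F}$ be its Frobenius counterpart, which is the quantity used in [1]. By (14),

$$\sqrt8\,h\,g_E\le g_{\rm F}\le\sqrt8\,g_E .$$

So a bound on $g_E$ is the stronger conclusion. Indeed, for a bounded source term, $g_{\rm F}=O(h)$ at the samples of any fixed smooth rank-$r$ function vanishing on the boundary, stationary or not.

### 6.2 Mesh-independent complexity

We use the following classical fact about piecewise linear prewavelets [17, 18]. The continuous piecewise linear functions on the grid of width $2^{-J}$ that vanish at $0$ and $1$ have a basis $\psi_1,\dots,\psi_n$ such that, for $v=\sum_ic_i\psi_i$,

$$\|v\|_{L^2}^2\simeq\sum_ic_i^2,\qquad\|v'\|_{L^2}^2\simeq\sum_i4^{\ell(i)}c_i^2.\tag{15}$$

Here $\ell(i)=\ell$ for $2^{\ell-1}\le i<2^\ell$, and $\simeq$ denotes two-sided bounds with absolute constants. Let $\Psi$ map coefficients to nodal values. The two-scale matrices are banded, so $\Psi$, $\Psi^\top$ and $\Psi^{-1}$ can be applied in $O(n)$ operations.

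We run Algorithm 1 on $f(Z)=f_h(\Psi Z\Psi^\top)$, with the levels $\ell(i)$ and the weights $w_{\ell\ell'}=4^\ell+4^{\ell'}$. This change of variables preserves ranks and tangent spaces.

**Theorem 9 (Mesh-independent complexity).** *Let $X_0\in\mathcal M_r$ with $\|X_0\|_E\le R_0$, and let $0<\varepsilon\le1$. With tolerance a suitable absolute multiple of $\varepsilon$, the method returns $X\in\mathcal M_r$ with*

$$f_h(X)\le f_h(X_0),\qquad g_E(X)\le\varepsilon$$

*in at most $C\varepsilon^{-2}$ iterations. The constant $C$ depends only on $\nu,\Phi,c_B,R_0$ and $\lambda_0$. Each iteration costs*

$$O\big(nrp+n^{2/3}r^5J^2+r^6J^3\big)$$

*operations, where $p=p_0+r$ if $\Phi=0$ and $p=p_0+r^3$ in general. For fixed $r$ and $p_0$, the total cost is $O(n\varepsilon^{-2})$.*

*Proof. Norms.* If $x$ holds the nodal values of $v$, then $\|v'\|_{L^2}^2=x^\top Ax/h$ and $\|v\|_{L^2}^2\simeq hx^\top x$. By (15),

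$$\Psi^\top A\Psi/h\simeq\operatorname{diag}(4^{\ell(i)}),\qquad h\Psi^\top\Psi\simeq I .$$

Taking Kronecker products gives $\|\Psi Z\Psi^\top\|_E\simeq\|Z\|$. Hence $g_E(\Psi Z\Psi^\top)\simeq\|\operatorname{grad}f(Z)\|$.

*Assumptions.* Extend a matrix $Z$ by zero, and put

$$a_j=\sum_i|Z_{i+1,j}^2-Z_{ij}^2|,\qquad a_i'=\sum_j|Z_{i,j+1}^2-Z_{ij}^2| .$$

Then $Z_{ij}^4\le a_ja_i'$. By Cauchy–Schwarz, $\sum_ja_j$ and $\sum_ia_i'$ are each at most $2\|Z\|_{\rm F}\|Z\|_E$. With (14), we obtain the discrete Ladyzhenskaya inequality $h^2\sum Z_{ij}^4\le\|Z\|_E^4$. Since $|\Phi''(t)|\le c_\Phi(1+t^2)$, it follows that

$$|\mathrm D^2f_h(X)[Z,Z]|\le\big(\nu+c_\Phi(1+\|X\|_E^2)\big)\|Z\|_E^2 .$$

Also $|f_h(0)|\le|\Phi(0)|$ and $|\mathrm Df_h(0)[Z]|\le(|\Phi'(0)|+c_B)\|Z\|_E$. So $f_h$ and its first two derivatives are bounded on each energy ball, uniformly in $h$. Finally,

$$f_h(X)\ge\tfrac\nu2\|X\|_E^2-c_B\|X\|_E+\min\{0,\inf\Phi\}.$$

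The method is monotone, so its iterates stay in a fixed energy ball. Assumptions 1 and 2 therefore hold with constants depending only on $\nu,\Phi,c_B,R_0$, and Theorem 5 gives the iteration count.

*Coarse work.* Group the levels according to whether $\ell\le J/2$. Put $x_\ell=|\ell-J/2|\le J/2$ and $b_\ell=2^{\ell+x_\ell/3}$. Then

$$\max\{4^\ell,4^{\ell'}\}=b_\ell b_{\ell'}2^e,\qquad e=|\ell-\ell'|-\tfrac13(x_\ell+x_{\ell'}).$$

Within a group, $|\ell-\ell'|=|x_\ell-x_{\ell'}|$, so $e\in[-J/3,J/3]$. Across groups, $|\ell-\ell'|=x_\ell+x_{\ell'}$, so $e\in[0,2J/3]$. Take

$$\omega_{11}=\omega_{22}=2^{1+J/3},\qquad\omega_{12}=\omega_{21}=2^{1+2J/3}.$$

Then (10) holds with $\kappa=2^{1+2J/3}=O(n^{2/3})$.

*Evaluations.* The Frobenius gradient of $f_h$ is $\nu(AX+XA)+h^2\Phi'(X)-B$, where $\Phi'$ acts entrywise. The entrywise $q$-th power of $X$ has explicit factors with $r^q$ columns. So the gradient has factors with $O(p)$ columns, which are formed and transformed in $O(np)$ operations. Writing $\Phi(t)=\Phi(0)+t\tilde\Phi(t)$ with $\deg\tilde\Phi\le3$, a value of $f_h$ costs $O(nrp)$.

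The matrices $Q_k,Q_k'$ have at most $2r$ nonzeros per row. They have at most $\sum_\ell\min\{2^{\ell-1},2r\}=O(\sqrt{nr})$ columns. Hence the products and restrictions listed in Theorem 8 cost $O(nrp)$, and that theorem completes the proof. ∎

The third test problem of [1] has a cubic $\Phi$ and is unbounded below. For it, the same proof applies provided the iterates stay in an energy ball, and $C$ then depends on the radius.

## 7 Conclusion and outlook

On $\mathcal M_r$, the $O(\varepsilon^{-2})$ bound of [1] can be attained without a singular value bound or a step restriction, in the energy norm, and with all coarse work counted. The reason is that a graded subspace splits the tangent space orthogonally at every rank-$r$ point it contains, including the next iterate.

As in [1], the conclusion is approximate stationarity on $\mathcal M_r$. It does not imply global optimality, or stationarity of a rank-deficient limit point. The method has not been tested numerically, and the powers of $r$ in the coarse cost have not been optimized.

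## Appendix A. Two obstructions

Throughout, $f_h(Y)=\frac12\|Y-W\|_E^2$. Up to a constant, this is (13) with $\nu=1$ and $\Phi=0$. Let $o_i$ be orthonormal eigenvectors of $A$. The matrices $o_io_j^\top$ are orthogonal in the energy metric, with squared norms $\mu_i+\mu_j$.

The proof in [1] rests on the inequality $f(X_k)-f(X_{k+1})\ge c\|\operatorname{grad}f(X_k)\|^2$ for successful steps. The next result forces $c=O(h^{1/12})$ in the energy metric, for any retraction and any coarse model. Scaling $X$ and $W$ by a common factor makes the data bounded without changing this conclusion.

**Proposition 10 (No uniform one-step decrease).** *For all small $h$, there exist $X\in\mathcal M_2$ and $W$ of rank at most four such that $g_E(X)=2$ and $f_h(X)-\inf_{\mathcal M_2}f_h=O(h^{1/12})$.*

*Proof.* Let $q=\lfloor n^{1/3}\rfloor$ and $\delta=q^{-1/2}$. For $a=1,\dots,4$, put $i_a=q^{a-1}$ and $\phi_a=(2\mu_{i_a})^{-1/4}o_{i_a}$. Then

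$$\|\phi_a\phi_b^\top\|_E^2=\frac{\mu_{i_a}+\mu_{i_b}}{2\sqrt{\mu_{i_a}\mu_{i_b}}},$$

which equals $1$ if $a=b$ and is at least $q/\pi$ otherwise.

Let $F=[\phi_1,\dots,\phi_4]$, and let $\Theta$ be the $2\times2$ matrix of ones. Set

$$M=\begin{pmatrix}I\\\Theta\end{pmatrix}\begin{pmatrix}-\Theta&I\end{pmatrix},\qquad X=FMF^\top,\qquad W=X+FF^\top .$$

The identity

$$I_4=\begin{pmatrix}I\\\Theta\end{pmatrix}\begin{pmatrix}I&0\end{pmatrix}+\begin{pmatrix}0\\I\end{pmatrix}\begin{pmatrix}-\Theta&I\end{pmatrix}$$

shows that $FF^\top\in\mathrm T_X\mathcal M_2$. Hence $g_E(X)=\|FF^\top\|_E=2$.

Let $Y\in\mathcal M_2$ satisfy $f_h(Y)\le f_h(X)$, so that $\|Y-X\|_E\le4$. Compressing $Y$ on both sides to the range of $F$ gives $F(M+N)F^\top$, where $\operatorname{rank}(M+N)\le2$. The diagonal entries $d_a$ of $N$ satisfy $|d_a|\le4$, and its other entries are $O(\delta)$. Moreover,

$$f_h(X)-f_h(Y)\le\langle FF^\top,Y-X\rangle_E=\textstyle\sum_ad_a .$$

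The upper right block of $M+N$ is $I+O(\delta)$, hence invertible, so its Schur complement vanishes. With $D_1=\operatorname{diag}(d_1,d_2)$ and $D_2=\operatorname{diag}(d_3,d_4)$, this gives

$$(\Theta+D_2)(D_1-\Theta)+\Theta^2=O(\delta).$$

The off-diagonal entries give $d_3=d_2+O(\delta)$ and $d_4=d_1+O(\delta)$. The diagonal entries then give $d_1d_2\pm(d_1-d_2)=O(\delta)$ for both signs. Thus $d_1-d_2=O(\delta)$ and $d_1^2=O(\delta)$. Every $d_a$ is therefore $O(\sqrt\delta)=O(h^{1/12})$. ∎

Retraction-free steps avoid curvature. Alternating them is nevertheless not mesh-independent, even when each is solved exactly.

**Proposition 11 (Alternating minimization).** *Let $r=1$ and $h\le1/4$. There are $W,X_0\in\mathcal M_1$ of energy norm at most $2$ with the following property. Exact minimization, alternately over $\mathbb R^n\otimes V_k$ and $U_k\otimes\mathbb R^n$, gives $g_E(X_k)>1/2$ for all $0\le k\le(\pi h)^{-1/2}-8$.*

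*Proof.* Use coordinates $y\in\mathbb R^{2\times2}$ in the energy-orthonormal basis $o_io_j^\top/\sqrt{\mu_i+\mu_j}$, $i,j\in\{1,n\}$. The rank is at most one exactly when

$$y_{11}y_{22}=\delta^2y_{12}y_{21},\qquad\delta^2=\frac{2\sqrt{\mu_1\mu_n}}{\mu_1+\mu_n}=\sin\pi h .$$

Let $W$ and $X_0$ have coordinates $\left(\begin{smallmatrix}1&1\\1&\delta^2\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}\delta&1\\1&\delta\end{smallmatrix}\right)$.

Minimizing over $\mathbb R^n\otimes V_k$ stays in this block and rescales its two rows independently. If $\rho=y_{11}/y_{12}$, the new rows are $\alpha(\rho,1)$ and $\beta(1,\delta^2/\rho)$, where

$$\alpha=\frac{1+\rho}{1+\rho^2},\qquad\beta=\frac{1+\delta^4/\rho}{1+\delta^4/\rho^2}.$$

The new ratio $y_{11}/y_{21}$ is $\rho^+=\rho\alpha/\beta$. For $\delta\le\rho\le1$, we have $1\le1/\beta\le1+\rho^2$. Hence $\rho\le\rho^+\le\rho(1+\rho)$, and the new entry satisfies $y_{11}\le\rho^+$.

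By symmetry, the column step obeys the same recursion. So $\rho_0=\delta$ and $1/\rho_{k+1}\ge1/\rho_k-1$. In the stated range of $k$, it follows that $\delta\le\rho_k\le1/8$. Both $y_{11}/y_{12}$ and $y_{11}/y_{21}$ are at least $\delta$, so $0<y_{22}\le y_{11}\le1/8$.

The direction $Z=\operatorname{diag}(y_{11},-y_{22})$ is tangent, and $\|Z\|_E\le\sqrt2\,y_{11}$. Finally,

$$-\mathrm Df_h(X_k)[Z]=(1-y_{11})y_{11}+(y_{22}-\delta^2)y_{22}\ge\big(1-\tfrac18-\tfrac1{64}\big)y_{11}.$$

Therefore $g_E(X_k)\ge55/(64\sqrt2)>1/2$. ∎

## References

1. M. Porcelli, E. Riccietti, M. Sutti, *RMAR1: A Riemannian Multilevel Adaptive Regularization Method with application to fixed-rank problems*, arXiv:2611.39016.
2. M. Sutti, B. Vandereycken, *Riemannian multigrid line search for low-rank problems*, SIAM J. Sci. Comput. 43 (2021).
3. Y. Elshiaty, S. Petra, J. Püschel, T. Stykel, F.-J. Vanmaele, *Riemannian multilevel optimization with application to constrained energy minimization problems*, arXiv:2607.09517.
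4. H. Calandra, S. Gratton, E. Riccietti, X. Vasseur, *On high-order multilevel optimization strategies*, SIAM J. Optim. 31 (2021).
5. R. Schneider, A. Uschmajew, *Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality*, SIAM J. Optim. 25 (2015).
6. B. Vandereycken, S. Vandewalle, *A Riemannian optimization approach for computing low-rank solutions of Lyapunov equations*, SIAM J. Matrix Anal. Appl. 31 (2010).
7. D. Kressner, M. Steinlechner, B. Vandereycken, *Preconditioned low-rank Riemannian optimization for linear systems with tensor product structure*, SIAM J. Sci. Comput. 38 (2016).
8. I. Bioli, D. Kressner, L. Robol, *Preconditioned low-rank Riemannian optimization for symmetric positive definite linear matrix equations*, arXiv:2408.16416.
9. N. Gillis, F. Glineur, *Low-rank matrix approximation with weights or missing data is NP-hard*, SIAM J. Matrix Anal. Appl. 32 (2011).
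10. M. Bachmayr, W. Dahmen, *Adaptive low-rank methods: problems on Sobolev spaces*, SIAM J. Numer. Anal. 54 (2016).
11. S. Dolgov, D. Savostyanov, *Alternating minimal energy methods for linear systems in higher dimensions*, SIAM J. Sci. Comput. 36 (2014).
12. G. Ceruti, J. Kusch, C. Lubich, *A rank-adaptive robust integrator for dynamical low-rank approximation*, BIT 62 (2022).
13. Yu. Nesterov, B. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. 108 (2006).
14. N. Srebro, T. Jaakkola, *Weighted low-rank approximations*, ICML (2003).
15. P. Halmos, *Two subspaces*, Trans. Amer. Math. Soc. 144 (1969).
16. Y. Carmon, J. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020).
17. M. Griebel, P. Oswald, *Tensor product type subspace splittings and multilevel iterative methods for anisotropic problems*, Adv. Comput. Math. 4 (1995).
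18. R. Stevenson, *Piecewise linear (pre-)wavelets on non-uniform meshes*, in Multigrid Methods V, Springer (1998).
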